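# Stability Analysis of Discrete-time Lur'e Systems with a Nested Integral of the Slope-restricted Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov functions for discrete-time Lur'e systems commonly consist of a quadratic form plus integrals of the nonlinearity. This paper asks whether another function of the current output can do better than these integrals, and shows that an integral of the nonlinearity nested inside itself does. The new term yields two sharp families of quadratic constraints for slope-restricted nonlinearities, with a better constant for odd ones. For well-posed loops with a stable plant, the constraints give a two-sample linear matrix inequality (LMI) for global exponential stability. The LMI attains the exact relative robustness radius of a trapezoidal integrator whose damping tends to zero and whose slope bound is the reciprocal of the damping. This radius is $1/2$ in general and $1/\sqrt2$ for odd nonlinearities. Lur'e–Postnikov functions and full-block multipliers with any fixed number of samples certify radius zero, even when combined with Zames–Falb multipliers of unlimited order.

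## I. Introduction

An absolute stability test must cover every nonlinearity in a prescribed class. The systems studied here have the form

$$
x_{k+1}=Ax_k+Bp_k,\qquad q_k=Cx_k+Dp_k,\qquad p_k=-\phi(q_k),\tag{1}
$$

where $\phi$ is diagonal and $\phi_i\in\Phi_{sb}^{[0,\xi_i]}\cap\Phi_{sr}^{[0,\mu_i]}$, with $0<\xi_i\le\mu_i<\infty$. Some components may also be known to be odd. The classes are defined in Appendix A. Throughout, $A$ is Schur stable and $I+D\Theta$ is nonsingular for all diagonal $\Theta$ with $0\le\Theta_{ii}\le\mu_i$. The transfer function is $G(z)=C(zI-A)^{-1}B+D$.

Kim and Braatz [1] collected earlier Lyapunov functions for (1) into one family. Up to sign restrictions, its members are

$$
V(x_k)=\begin{bmatrix}x_k\\p_k\end{bmatrix}^T P\begin{bmatrix}x_k\\p_k\end{bmatrix}+\sum_i W_i(q_{k,i})\tag{2}
$$

with each $W_i(q)$ a multiple of $\int_0^q\phi_i$. Later work improved the bounds on the increment of $V$ [2], relaxed the sign restrictions [3], and added further samples [4]. The functionals in [4] are equivalent to finite impulse response Zames–Falb multipliers [5]–[7]. Kharitenko [8] recently showed that Zames–Falb multipliers are conservative, using full-block copositive multipliers on a finite window of samples.

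This paper keeps the single sample in (2) and asks whether the integral is the best choice of $W_i$. It is not, and an explicit improvement is available. One instance of the new term is

$$
\int_0^q\Big[\phi(\sigma)+\phi\big(\sigma-2\mu^{-1}\phi(\sigma)\big)\Big]d\sigma .\tag{3}
$$

Theorem 1 shows that terms of this kind are optimal, among all functions of the output, for two families of quadratic constraints. Theorem 2 gives the resulting LMI. Theorem 3 exhibits a robustness problem whose exact radius is attained by this LMI, while the earlier methods, with any fixed window length, certify radius zero.

## II. Conditions for Asymptotic Stability

### A. A Nested Lur'e–Postnikov Integral

Consider one component $\phi\in\Phi_{sr}^{[0,\mu]}$ and put

$$
v=\phi(q),\qquad u=q-\mu^{-1}\phi(q).
$$

Both are continuous nondecreasing functions of $q$ that vanish at zero. Conversely, an increasing polygonal curve through the origin of the $(u,v)$ plane, unbounded in both directions, defines a member of $\Phi_{sr}^{[0,\mu]}$ through $q=u+v/\mu$. A superscript $+$ denotes values at a second argument $q^+$.

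The classical integral enters through $F(q)=\int_0^q\phi-\phi(q)^2/(2\mu)=\int v\,du$. Monotonicity gives

$$
v(u^+-u)\le F(q^+)-F(q)\le v^+(u^+-u).\tag{4}
$$

For $\gamma>0$, the map $q\mapsto u+\gamma v$ is an increasing bijection of $\mathbb R$. Minty's parametrization [9],

$$
R(u+\gamma v)=\gamma v-u,\tag{5}
$$

defines a nonexpansive (1-Lipschitz) map with $R(0)=0$. This map is odd when $\phi$ is odd. The new Lyapunov term is $U(u+\gamma v)$, where

$$
U(w)=\int_0^w g(t)\,dt,\qquad g(t)=t-R(R(t)).\tag{6}
$$

A second term is obtained by exchanging $u$ and $v$ in this construction. For $\gamma=\mu$, the second term is $2\mu$ times (3).

### B. Increments of the Nested Integral

Let $R:\mathbb R\to\mathbb R$ be any nonexpansive map with $R(0)=0$. Then $g$ is nondecreasing and 2-Lipschitz, with $g(0)=0$. Hence $0\le U(w)\le w^2$, the function $U$ is nondecreasing on $[0,\infty)$, and

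$$
U(w)-U(w-h)\ge hg(w)-h^2\qquad(h\ge0).\tag{7}
$$

Nonexpansiveness gives $|g(R(t))|\le|g(t)|$. Thus $|(U\circ R)'|\le|g|$ almost everywhere, and integration from zero gives

$$
U(R(w))\le U(w).\tag{8}
$$

For two real numbers $w,y$, define

$$
e=y-R(w),\qquad f=w-R(y),\qquad a=\tfrac12(f+e),\qquad d=\tfrac12(f-e).
$$

Since $g(w)-f=R(y)-R(R(w))$ and $g(y)-e=R(w)-R(R(y))$,

$$
g(w)\ge f-|e|,\qquad g(y)\le e+|f|.\tag{9}
$$

Below, $e(t)$ and $f(t)$ denote $e$ and $f$ with $y$ replaced by $t$.

**Lemma 1.** For all $w,y\in\mathbb R$,

$$
U(y)-U(w)\le a^2-4ad+3d^2 .
$$

*Proof:* The right side equals both $2e^2-ef$ and $e^2-2de$. Replacing $(R,w,y)$ by $(-R(-\,\cdot),-w,-y)$ preserves the claim and changes the signs of $e$ and $f$. It therefore suffices to treat $e\ge0$.

*Case 1: $y\ge w$.* Put $t_0=\max\{w,R(w)\}\le y$ and

$$
E(t)=2e(t)^2-e(t)f(t)+U(w)-U(t).
$$

If $t_0=w$, then $E(t_0)=e(w)^2\ge0$. If $t_0=R(w)$, then $E(t_0)\ge0$ by (8). For $t\ge t_0$, both $e(t)\ge0$ and

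$$
e(t)-f(t)=t-w+R(t)-R(w)\ge0.
$$

By (9), for almost every such $t$,

$$
E'=4e-f+eR'-g\ \ge\ 2e-f-|f|\ \ge\ 0.
$$

Hence $E(y)\ge0$.

*Case 2: $R(w)\le y<w$.* Here $w>0$, because $R(w)\ge w$ when $w\le0$. Also $0\le d\le w-y$, and $g(w)\ge2d$ by (9).

If $y\ge0$, then $U(y)\le U(w-d)$. By (7),

$$
U(w)-U(y)\ge d^2\ge2de-e^2.
$$

If $y<0$, the intermediate value theorem gives $t\in[0,w]$ with $R(t)=y$. Then $e=R(t)-R(w)\le w-t$, so (8) gives $U(y)\le U(t)\le U(w-e)$. Applying (7) with $h=e$ again yields $U(w)-U(y)\ge2de-e^2$. $\square$

**Lemma 2.** If $R$ is also odd, then for all $w,y\in\mathbb R$,

$$
U(y)-U(w)\le a^2-2\sqrt2\,ad+d^2 .
$$

*Proof:* The function $U$ is even, and the claim is unchanged by $(w,y)\mapsto(-w,-y)$. Two cases therefore suffice.

*Case 1: $y\ge|w|$.* For $t\ge|w|$, both

$$
e(t)-f(t)=t-w+R(t)-R(w)\quad\text{and}\quad e(t)+f(t)=t+w-R(t)+R(-w)
$$

are nonnegative. Thus $|f(t)|\le e(t)$, and (9) gives $g(t)\le2e(t)$. Integration over $[|w|,y]$ gives $U(y)-U(w)\le e^2=(a-d)^2$. The claim follows because $4ad=f^2-e^2\le0$.

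*Case 2: $w\ge|y|$.* Nonexpansiveness and oddness give $0\le a\le w+y$ and $0\le d\le w-y$. Put $h=\min\{a,d\}$. Then $h\le w-|y|$, and $g(w)\ge2h$ by (9). By (7),

$$
U(w)-U(y)\ge U(w)-U(w-h)\ge h^2.
$$

Finally, $2\sqrt2\,ad\le2h^2+\max\{a,d\}^2=a^2+d^2+h^2$. $\square$

### C. Sharp Constraints for Slope-restricted and Odd Nonlinearities

Let $\Phi$ be one of the following two classes, with the associated constant $\kappa$:

$$
\Phi=\Phi_{sr}^{[0,\mu]},\quad \kappa=\frac{\sqrt3}{2};\qquad\qquad
\Phi=\Phi_{sr}^{[0,\mu]}\cap\Phi_{odd},\quad \kappa=\frac1{\sqrt2}.
$$

**Theorem 1.** For $S(a,d)=\alpha a^2+2\delta ad+\beta d^2$, the following statements are equivalent.

(i) The coefficients satisfy

$$
\begin{bmatrix}\alpha&\kappa\delta\\ \kappa\delta&\beta\end{bmatrix}\ge0.\tag{10}
$$

(ii) For every $\phi\in\Phi$ there is a function $W$ such that, for all $q,q^+$,

$$
W(q^+)-W(q)\le S(u+u^+,\,v-v^+).
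$$

(iii) For every $\phi\in\Phi$ there is a function $W$ such that, for all $q,q^+$,

$$
W(q^+)-W(q)\le S(v+v^+,\,u-u^+).
$$

When these statements hold, $W$ can be chosen as a multiple of a nested integral (6). This choice satisfies $|W(q)|\le c\,q^2$, with $c$ independent of $\phi$.

*Proof:* Assume (i). If $\delta=0$, take $W=0$. Otherwise $\alpha>0$. Put $b=2$ in the general case and $b=\sqrt2$ in the odd case, and let $\gamma=|\delta|/(b\alpha)$.

Apply Lemma 1 or Lemma 2 to (5), with $w=u+\gamma v$ and $y=u^++\gamma v^+$. Then $a=u+u^+$ and $d=\gamma(v-v^+)$. In both lemmas the bound is $a^2-2bad+\kappa^2b^2d^2$, so

$$
\alpha U(y)-\alpha U(w)\le\alpha(u+u^+)^2-2|\delta|(u+u^+)(v-v^+)+\frac{\kappa^2\delta^2}{\alpha}(v-v^+)^2 .
$$

For $\delta<0$, this proves (ii) with $W=\alpha U(u+\gamma v)$. For $\delta>0$, exchange $q$ and $q^+$ and take $W=-\alpha U(u+\gamma v)$. Exchanging $u$ and $v$ proves (iii).

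Now assume (ii). The sum of $S$ around any cycle of points on the graph of $\phi$ is then nonnegative. For $h,t>0$, the points

$$
(u,v)=(-2h,0),\ (h,t),\ (h,0)
$$

belong to $\phi(q)=\mu\max\{q-h,0\}$. Traversing them in both directions gives

$$
6\alpha h^2\pm6\delta ht+2\beta t^2\ge0.
$$

Since $h,t$ are arbitrary, (10) holds with $\kappa^2=3/4$.

In the odd case, use the points $(-h,0),(h,t),(h,0),(-h,-t)$ of the odd dead zone. They give $8\alpha h^2\pm8\delta ht+4\beta t^2\ge0$, which is (10) with $\kappa^2=1/2$. Exchanging the coordinates replaces these dead zones by saturations and shows that (iii) implies (i). $\square$

**Remark 1** (The trapezoidal rule). The Popov criterion rests on the orthogonality of $v$ and $\dot u$ over a period. Summing (iii) over a period and optimizing over (10) gives a discrete counterpart:

$$
\Big|\sum_k(v_k+v_{k+1})(u_{k+1}-u_k)\Big|\le\kappa\Big(\sum_k(v_k+v_{k+1})^2\Big)^{1/2}\Big(\sum_k(u_{k+1}-u_k)^2\Big)^{1/2}.
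$$

The angle between the two sequences is therefore at least $30^\circ$, and at least $45^\circ$ for odd nonlinearities. Both bounds are attained.

### D. Discrete-time Lur'e Systems with the Nested Integral

Let $\zeta=(x_k,p_k,p_{k+1})$. In each channel, the values $q,u,v$ at time $k$ and $u^+,v^+$ at time $k+1$ are linear functions of $\zeta$. These functions and the matrices $A_a,E_a$ are listed in Appendix B. With the channel index omitted on the right, define the symmetric matrix $\Gamma_i$ by

$$
\begin{aligned}
\zeta^T\Gamma_i\zeta={}&\tau v(q-\xi^{-1}v)+n_1v(u-u^+)+n_2v^+(u^+-u)\\
&+n_3v(u+u^+)+n_4v^+(u^++u)\\
&+S_1(u+u^+,v-v^+)+S_2(v+v^+,u-u^+).
\end{aligned}
$$

**Theorem 2.** Consider (1) under the standing assumptions. Suppose that there are a symmetric matrix $P$ and, for each channel, coefficients such that:

- $\tau,n_1,\dots,n_4\ge0$, with $n_3=n_4=0$ unless the channel is odd;
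- $S_1$ and $S_2$ satisfy (10) with the constant $\kappa$ of that channel;
- the following LMI holds:

$$
A_a^TPA_a-E_a^TPE_a+\sum_i\Gamma_i<0.\tag{11}
$$

Then the origin is globally exponentially stable for every admissible $\phi$. There is a Lyapunov function of the form (2) in which each $W_i$ is a linear combination of $F$ and two nested integrals.

*Proof:* For any $q,\hat q$, one has $\phi(q)-\phi(\hat q)=\Theta(q-\hat q)$ with $\Theta$ diagonal and $0\le\Theta_{ii}\le\mu_i$. By compactness of this set of matrices, $q\mapsto q+D\phi(q)$ is bi-Lipschitz, uniformly over the class. Its image is closed, and is open by invariance of domain, so the map is onto. Thus (1) defines a globally Lipschitz state map.

Let $W^{(1)}$ and $W^{(2)}$ be the functions supplied by Theorem 1(ii) for $S_1$ and by Theorem 1(iii) for $S_2$. In each channel put

$$
W_i=(n_2+n_4-n_1-n_3)F+W^{(1)}+W^{(2)}.
$$

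The sector term in $\Gamma_i$ is nonnegative, and (4) bounds the $n_1$ and $n_2$ terms. In an odd channel $F$ is even, so (4) applied to $(q,-q^+)$ and to $(-q,q^+)$ bounds the $n_3$ and $n_4$ terms. Therefore $W_i(q^+)-W_i(q)\le\zeta^T\Gamma_i\zeta$. By (11), there are constants $c>\eta>0$, independent of $\phi$, such that

$$
V(x_{k+1})-V(x_k)\le-\eta|x_k|^2,\qquad |V(x)|\le c|x|^2.\tag{12}
$$

Positivity of $V$ follows from a homotopy argument, as in [10]. For $\lambda\in[0,1]$, let $V_\lambda$ be the function associated with the admissible nonlinearity $\lambda\phi$.

If all trajectories for $\lambda\phi$ tend to zero, then (12) gives $V_\lambda(x)\ge\eta|x|^2$, and consequently

$$
|x_k|^2\le(c/\eta)(1-\eta/c)^k|x_0|^2.\tag{13}
$$

In particular, $|x_{k_0}|\le|x_0|/4$ for some $k_0$ independent of $\lambda$.

By the uniform bi-Lipschitz bound, the state maps for $\lambda\phi$ and $\lambda'\phi$ differ at $x$ by at most a constant times $|\lambda-\lambda'||x|$. The same holds for their $k_0$-th iterates. Hence $|x_{k_0}|\le|x_0|/2$ for $\lambda'\phi$ whenever $|\lambda-\lambda'|$ is below a fixed positive number, and all trajectories for $\lambda'\phi$ tend to zero.

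Convergence holds at $\lambda=0$ because $A$ is Schur stable. Finitely many steps reach $\lambda=1$, where (13) proves the theorem. $\square$

**Remark 2** (Frequency-domain form). The strict KYP lemma [11], applied with state $(x_k,p_k)$ and input $p_{k+1}$, eliminates $P$. It states that (11) holds for some symmetric $P$ if and only if $\zeta^*(\sum_i\Gamma_i)\zeta<0$ for all

$$
\zeta=\big((zI-A)^{-1}Bp,\ p,\ zp\big),\qquad p\ne0,\quad|z|=1.
$$

For one nonlinearity with $\xi=\mu$, put $H=G+\mu^{-1}$, so that $u=-Hv$. If only $\tau$ and $S_2$ are used, the condition on $|z|=1$ is

$$
\alpha|z+1|^2+2\delta\operatorname{Re}\{(\bar z+1)(z-1)H\}+\beta|(z-1)H|^2-\tau\operatorname{Re}H<0.\tag{14}
$$

## III. Examples for Stability Analysis

The examples have one nonlinearity and $\xi=\mu$. All comparisons are proved analytically.

### A. The Tests Used for Comparison

An *$N$-sample function* is a quadratic form in $(x_k,p_k,\dots,p_{k+N-1})$ plus

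$$
\sum_{j=0}^{N-1}\lambda_j\int_0^{q_{k+j}}\phi .
$$

Its coefficients are arbitrary real numbers, independent of $\phi$.

For a real quadratic form $\Pi$ in $(x_k,p_k,\dots,p_{k+N})$, let $\hat\Pi(z)$ be its Hermitian extension evaluated at $((zI-A)^{-1}B,1,z,\dots,z^N)$. A Zames–Falb multiplier for odd nonlinearities is

$$
M(z)=h_0-\sum_{j\ne0}h_jz^{-j},\qquad \sum_{j\neq0}|h_j|\le h_0.
$$

The *$N$-sample test* succeeds if there are an $N$-sample function $V$, a form $\Pi$, and such a multiplier $M$, possibly zero, for which

$$
V(x_{k+1})-V(x_k)\le\Pi\qquad\text{and}\qquad\hat\Pi(z)<\operatorname{Re}\{M(z)H(z)\}\quad(|z|=1).\tag{15}
$$

The first inequality is required along all trajectories for all odd $\phi\in\Phi_{sr}^{[0,\mu]}$.

This test contains the earlier ones, whether or not they use oddness:

- Taking $V=0$ and $\Pi=0$ gives the Zames–Falb test of unlimited order.
- Taking $V=0$ and $M=0$ covers all full-block multipliers on $N+1$ samples, including those of [8].
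- Taking $M=0$ and $\Pi=-\eta p_k^2$ covers every $N$-sample Lyapunov function with a uniform quadratic decrease, however that decrease is established.

The last case includes the Lyapunov function of [1]. The LMIs printed in [1] are not used here, and the first odd constraint there fails when $q_{k+1}=q_k$ and $\phi(q_k)\ne0$.

**Lemma 3.** Let $r_0>0$, integers $m,N\ge1$, and $\omega_0>0$ satisfy

$$
r_0\sum_{l=1}^m\frac1l\ge2,\qquad Nm\omega_0<\arctan r_0 .
$$

Put $\Omega=\{l\omega_0,\ \pi-l\omega_0:1\le l\le m\}$. The $N$-sample test fails if

$$
-H(e^{\mathrm i\omega})=b_\omega(r_\omega+\mathrm i),\qquad b_\omega>0,\quad r_\omega\ge r_0\qquad(\omega\in\Omega).
$$

*Proof:* Give each of the frequencies $l\omega_0$ and $\pi-l\omega_0$ the weight $c_\omega=1/(lb_\omega)$.

*The multiplier.* As in the duality arguments of [12], consider

$$
\rho_j=-\sum_{\omega\in\Omega}c_\omega\operatorname{Re}\{e^{-\mathrm ij\omega}H(e^{\mathrm i\omega})\}=\sum_{\omega\in\Omega}\frac{r_\omega\cos j\omega+\sin j\omega}{l}.
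$$

For even $j$ the sine terms cancel in pairs, so $|\rho_j|\le\rho_0$. For odd $j$, use the classical bound [14]

$$
\Big|\sum_{l=1}^m\frac{\sin lt}{l}\Big|\le\int_0^\pi\frac{\sin\sigma}{\sigma}\,d\sigma<2\qquad(t\in\mathbb R).
$$

It gives

$$
|\rho_j|\le\sum_{l=1}^m\frac{|r_{l\omega_0}-r_{\pi-l\omega_0}|}{l}+4\ \le\ \rho_0-2r_0\sum_{l=1}^m\frac1l+4\ \le\ \rho_0.
$$

Consequently

$$
\sum_{\omega\in\Omega}c_\omega\operatorname{Re}\{MH\}(e^{\mathrm i\omega})=-h_0\rho_0+\sum_{j\ne0}h_j\rho_j\le0.\tag{16}
$$

*The window.* Fix $\omega\in\Omega$ and put $\theta=\operatorname{arccot}r_\omega$, so that $\theta+Nm\omega_0<\pi/2$. The linear part of (1) has the sinusoidal solutions

$$
v_k=\cos(\omega k+\psi),\qquad u_k=|H(e^{\mathrm i\omega})|\cos(\omega k+\psi+\theta).\tag{17}
$$

Select two of them, and a sign $\iota$, as follows.

- If $\omega=l\omega_0$, let $\iota=1$. Use a small positive $\psi$, and also $\psi+\pi/2$.
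- If $\omega=\pi-l\omega_0$, let $\iota=-1$. Use a $\psi$ for which $-\psi-\theta$ is small and positive, and also $\psi-\pi/2$.

For each selected solution and $0\le k\le N$, the coordinates of $\iota^k(u_k,v_k)$ are positive multiples of cosines. Their arguments increase with $k$ and lie all in $(0,\pi/2)$ or all in $(\pi/2,\pi)$. The points therefore lie all in the first or all in the third open quadrant, and both coordinates decrease strictly.

Join these points and their negatives by an odd increasing polygonal curve. This defines an admissible odd $\phi$ for which the segment $0\le k\le N$ is a trajectory of (1). The function $\phi$ is affine between $\iota^kq_k$ and $\iota^{k+1}q_{k+1}$, and its primitive is even. Hence

$$
\int_{q_k}^{q_{k+1}}\phi=\tfrac12(v_k+\iota v_{k+1})(\iota q_{k+1}-q_k)\qquad(0\le k<N).
$$

Summing a real quadratic form over two phases that differ by $\pi/2$ gives its Hermitian extension on the complex amplitudes, independently of $k$. The quadratic part of $V(x_1)-V(x_0)$ thus sums to zero. With $z=e^{\mathrm i\omega}$, each integral increment sums to

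$$
\tfrac12\operatorname{Re}\{-(1+\iota\bar z)(\iota z-1)G(z)\}=-\iota b_\omega\sin\omega .
$$

The first inequality in (15) now implies

$$
\hat\Pi(e^{\mathrm i\omega})\ge-\iota b_\omega\sin\omega\sum_j\lambda_j.
$$

After multiplication by $c_\omega$, the right sides cancel in pairs. Hence $\sum_\omega c_\omega\hat\Pi(e^{\mathrm i\omega})\ge0$. Together with (16), this contradicts the second inequality in (15). $\square$

### B. Example 1: A Perturbed Trapezoidal Integrator

Let $s=(z-1)/(z+1)$, so that $1/s$ is the trapezoidal integrator. Let $K(s)$ be real rational and strictly proper, with all poles in $\operatorname{Re}s<0$. For $\varepsilon>0$, consider a minimal realization of

$$
G(z)=\frac1{s+\varepsilon}+K(s),\qquad \xi=\mu=\frac1\varepsilon.\tag{18}
$$

The size of the perturbation relative to the integrator is

$$
r(K)=\sup_{\nu\in\mathbb R}|\mathrm i\nu K(\mathrm i\nu)|.
$$

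The plant is stable. If $r(K)<1$, the maximum principle gives $|K(1)|<1$. Then $D=(1+\varepsilon)^{-1}+K(1)>0$ for small $\varepsilon$, so the standing assumptions hold.

**Theorem 3.** Let $r_*=\sqrt{1-\kappa^2}$, which is $1/2$ for the general class and $1/\sqrt2$ for the odd class. The following statements hold for (18).

(a) If $r(K)<r_*$, the conditions of Theorem 2 are feasible for all sufficiently small $\varepsilon$.

(b) For every $r>r_*$ there is a $K$ with $r(K)<r$ such that, for all sufficiently small $\varepsilon$, some nonlinearity in the class produces a nonconstant periodic solution.

(c) For every $r>0$ and $N\ge1$ there is a $K$ with $r(K)<r$ such that the $N$-sample test fails for all sufficiently small $\varepsilon$. The order of $K$ is bounded in terms of $r$ alone.

*Proof:* On the unit circle, $s=\mathrm i\nu$ with $\nu=\tan(\omega/2)$. Also $|z+1|^2=4/(1+\nu^2)$ and $H=\varepsilon+(s+\varepsilon)^{-1}+K$.

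(a) Take $\alpha=\kappa^2$, $\delta=-1$ and $\beta=1$, which satisfy (10). The left side of (14) becomes

$$
J=\frac{4(|sH-1|^2-r_*^2)}{1+\nu^2}-\tau\operatorname{Re}H .
$$

Put $E=\varepsilon+\varepsilon/(\nu^2+\varepsilon^2)$. Then $\operatorname{Re}H=E+\operatorname{Re}K$, and

$$
sH-1=sK+\Big(\varepsilon s-\frac{\varepsilon}{s+\varepsilon}\Big),\qquad
\Big|\varepsilon s-\frac{\varepsilon}{s+\varepsilon}\Big|^2\le2\varepsilon(1+\nu^2)E.
$$

Since $r(K)<r_*$, there are $b,L>0$ such that $(r(K)+t)^2\le r_*^2-b+Lt^2$ for all $t\ge0$. Since $K$ is real rational, stable and strictly proper, $|\operatorname{Re}K(\mathrm i\nu)|\le c/(1+\nu^2)$ for some $c>0$.

Choose $\tau=4b/c$. For $\varepsilon<\tau/(8L)$,

$$
J\le\frac{-4b+\tau c}{1+\nu^2}-(\tau-8L\varepsilon)E\le-(\tau-8L\varepsilon)\varepsilon<0.
$$

The bound extends to $z=-1$ by continuity.

(b) The periodic solution is constructed by the method of Seiler and Carrasco [13]. Let $T=3$ for the general class and $T=4$ for the odd class, so that $r_*=\cos(\pi/T)$. Put $\omega=2\pi/T$ and $\nu=\tan(\omega/2)$. Choose $r_*<r_1<\min\{r,1\}$ and

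$$
K(s)=\frac{2r_1\nu}{(s+\nu)^2}\,\frac{b-s}{b+s},
$$

where $b>0$ solves $2\arctan(\nu/b)=\pi/2+\arcsin r_1$. Then $r(K)=r_1$ and

$$
1+\mathrm i\nu K(\mathrm i\nu)=\sqrt{1-r_1^2}\;e^{-\mathrm i\arcsin r_1}.
$$

As $\varepsilon\to0$, the argument $\theta$ of $-H(e^{\mathrm i\omega})$ therefore tends to $\arccos r_1\in(0,\pi/T)$.

For small $\varepsilon$, choose $\psi$ in (17) with $0<\psi<\psi+\theta<\pi/T$. The $T$ numbers $\cos(\omega k+t)$, $0\le k<T$, are distinct for $0<t<\pi/T$, so their order is constant on this interval. Thus the points $(u_k,v_k)$ lie on a strictly increasing polygonal curve, which is extended with slope one.

For $T=4$ the curve is odd and defines the required $\phi$. For $T=3$ the curve meets the line $u=-H(1)v$, because $H(1)>0$ for small $\varepsilon$. The intersection point corresponds to a constant solution of the linear part. Subtracting this solution moves the curve through the origin and leaves a nonconstant periodic solution.

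(c) Choose $0<r_0<r_1<\min\{r,1\}$, and then $m$, $\omega_0$ and $\Omega$ as in Lemma 3. The integer $m$ can be chosen from $r$ alone. With $\nu_\omega=\tan(\omega/2)$ and $0<\chi<1/\sqrt2$, put

$$
K(s)=-\sum_{\omega\in\Omega}\frac{2r_1\chi s}{s^2+2\chi\nu_\omega s+\nu_\omega^2}.
$$

The order of $K$ is at most $4m$. On the imaginary axis, each summand of $sK$ has modulus at most $r_1/\sqrt{1-\chi^2}$. As $\chi\to0$, that summand tends to zero uniformly outside any neighborhood of $\pm\mathrm i\nu_\omega$. Hence $r(K)\to r_1$ and $K(\mathrm i\nu_\omega)\to-r_1/\nu_\omega$.

Fix a sufficiently small $\chi$. For all sufficiently small $\varepsilon$, each $-H(e^{\mathrm i\omega})$ is then close enough to $(r_1+\mathrm i)/\nu_\omega$ for Lemma 3 to apply. $\square$

Define the *radius* of a criterion as the supremum of all $r\ge0$ such that every $K$ with $r(K)<r$ is certified for all sufficiently small $\varepsilon$. Table I summarizes Theorem 3.

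**Table I. Robustness radii for Example 1**

| Stability criterion | General $\phi$ | Odd $\phi$ |
|---|:-:|:-:|
| Function (2) with the classical integral | 0 | 0 |
| $N$-sample functions, any fixed $N$ | 0 | 0 |
| Full-block multipliers, any fixed window | 0 | 0 |
| Zames–Falb multipliers, unlimited order | 0 | 0 |
| All of the above combined as in (15) | 0 | 0 |
| Theorem 2 | $1/2$ | $1/\sqrt2$ |
| Absolute stability | $1/2$ | $1/\sqrt2$ |

**Remark 3.** Taking $r\le1/2$ in (c) and applying (a) answers the question in Section I. For every $N$ there is a plant, of order bounded independently of $N$, that Theorem 2 certifies without oddness and the $N$-sample test cannot certify even with oddness. The plant depends on $N$. No claim is made that Theorem 2 dominates the other tests on every plant.

### C. Example 2: A Strictly Proper Fifth-order Plant

Let $\phi$ be odd and

$$
G(z)=\frac{2(19z^4+9)}{18z^5-19z^4+12z-9}.
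$$

Up to positive factors, the Schur–Cohn recursion reduces the denominator successively to

$$
27z^4-26z^3+5,\qquad352z^3-351z^2+65,\qquad119679z^2-123552z+22815.
$$

Each constant term is smaller in modulus than the leading coefficient, and $123552<119679+22815$. The plant is therefore stable.

*Theorem 2 certifies $\mu=1$.* Take $\alpha=\beta=5$, $\delta=-7$ and $\tau=4/5$. Condition (10) holds because $49/2\le25$.

Put $X=z(18z^4+12)$ and $Y=19z^4+9$, so that $H=(X+Y)/(X-Y)$. With $z=e^{\mathrm i\omega}$ and $t=\cos2\omega$, the left side of (14), multiplied by $|X-Y|^2/4$, equals

$$
6|zY-X|^2-|Y-zX|^2+\tfrac15\big(|Y|^2-|X|^2\big)=-\tfrac85\Big[2t^2+(1-t)(810t^2-223t+17)\Big].
$$

This is negative on $[-1,1]$, since $223^2<4\cdot810\cdot17$.

*No Zames–Falb multiplier exists for $0.98\le\mu\le1$.* At $\omega=\pi/4$ and $\omega=3\pi/4$, one has $G=-10/(5-3z)$. Thus $-H=b_\omega(r_\omega+\mathrm i)$ with $b_\omega>0$ and

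$$
r_{\pi/4}+r_{3\pi/4}=\frac{\sqrt2}{15}\Big(50-\frac{34}{\mu}\Big),\qquad r_{\pi/4}-r_{3\pi/4}=2\Big(\frac1\mu-1\Big).
$$

Form $\rho_j$ as in Lemma 3, using these two frequencies and the weights $1/b_\omega$. For even $j$, $\rho_j=\rho_0\cos(j\pi/4)$. For odd $j$, $|\rho_j|\le\sqrt2/\mu$, which is at most $\rho_0$ when $\mu\ge49/50$. Hence (16) holds and excludes every multiplier.

## IV. Conclusions

In discrete time, the Lur'e–Postnikov integral does not exhaust what a function of the current output can contribute to a Lyapunov function. The nested integral supplies two further families of quadratic constraints, and no other function of the output improves their constants. Using both families adds six scalar variables and two $2\times2$ LMIs per channel. For the perturbed trapezoidal integrator, this raises the certified radius from zero to its exact value, and oddness enlarges that value by exactly the factor $\sqrt2$.

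## Appendix A. Classes of Scalar Nonlinearities

$$
\begin{aligned}
\Phi_{sb}^{[0,\xi]}&=\{\phi:\ \phi(\sigma)\,(\sigma-\xi^{-1}\phi(\sigma))\ge0\ \text{ for all }\sigma\},\\
\Phi_{sr}^{[0,\mu]}&=\{\phi:\ \phi(0)=0,\ \ 0\le\phi(\sigma)-\phi(\hat\sigma)\le\mu(\sigma-\hat\sigma)\ \text{ for all }\sigma\ge\hat\sigma\},\\
\Phi_{odd}&=\{\phi:\ \phi(-\sigma)=-\phi(\sigma)\ \text{ for all }\sigma\}.
\end{aligned}
$$

## Appendix B. Matrices in Theorem 2

$$
A_a=\begin{bmatrix}A&B&0\\0&0&I\end{bmatrix},\qquad E_a=\begin{bmatrix}I&0&0\\0&I&0\end{bmatrix}.
$$

The channel variables in $\Gamma_i$ are the $i$-th components of

$$
\begin{aligned}
q&=\begin{bmatrix}C&D&0\end{bmatrix}\zeta,& q^+&=\begin{bmatrix}CA&CB&D\end{bmatrix}\zeta,\\
v&=\begin{bmatrix}0&-I&0\end{bmatrix}\zeta,& v^+&=\begin{bmatrix}0&0&-I\end{bmatrix}\zeta,\\
u&=q-\operatorname{diag}(\mu_i^{-1})\,v,& u^+&=q^+-\operatorname{diag}(\mu_i^{-1})\,v^+.
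\end{aligned}
$$
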